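# Discovering Causal Relations Among Discrete Latent Variables Without Assuming Purity

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

The author of a questionnaire usually knows what each item is meant to measure, but not what else affects the answers. Spirtes (1996) gave a two step method for this situation. The first step discards indicators until those that remain pass certain tests of one factor models. The second uses the remaining indicators to test conditional independence among the latent variables.

For linear models, his correctness result requires that three indicators of each latent survive the first step. For discrete models it is much weaker. He showed that almost pure indicators pass the tests, but left open whether passing them ever implies almost purity. The almost purity of the survivors therefore had to be assumed, and so did the identifiability of the models used in the second step.

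This paper removes both assumptions. Suppose that a latent has $r$ categories and its surviving indicators have $d_1,\dots,d_n$ categories. I show that the method is correct for almost every parameterization whenever each latent satisfies

$$r\Big(1+\sum_{i=1}^n(d_i-1)\Big)\le\prod_{i=1}^n d_i. \tag{1}$$

This is the familiar requirement that a latent class model have no more parameters than free cell probabilities (Goodman, 1974). The true graph may contain any number of further hidden variables, edges between indicators, and edges from indicators to latents. The indicators may have far fewer categories than the latents. When the indicators of each latent have equally many categories, I also determine exactly when purity can be certified.

Later work has concentrated on learning which variables measure which latents, information that is here supplied by the user. Silva, Scheines, Glymour and Spirtes (2006) do this for linear models. The closest discrete result is that of Chen et al. (2024), extended to mixed data by Chen et al. (2025). The 2024 result assumes that there are no edges between measured variables, and that each latent has three pure children with more categories than any latent. Lee and Gu (2025) and Zhang, Wang and Gu (2026) let an indicator have several latent parents, but assume that the indicators are independent given the latents in the model. No independence among indicators is assumed here. The independence that is needed is certified from the data.

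Section 2 gives the definitions, and section 3 states the algorithm and the main theorem. Sections 4, 5 and 6 treat the parts of the algorithm. Section 7 shows how many indicators are needed. The proofs are in the Appendix.

## 2. Discrete Directed Acyclic Graph (DAG) Models

Every variable has finitely many categories, and at least two. A **parameterization** of a DAG $G$ gives the distribution of each variable conditional on its parents. "Almost every" refers to Lebesgue measure on these conditional probabilities.

A path **d-connects** its endpoints given a set $\mathbf Q$ if every collider on it is an ancestor of a member of $\mathbf Q$ and no other vertex on it is in $\mathbf Q$. (A vertex is its own ancestor.) Sets joined by no such path are **d-separated** by $\mathbf Q$. A **trek** is a path without colliders. D-separation implies conditional independence in every parameterization (Pearl, 1988). Almost every parameterization is **faithful**, meaning that the converse also holds (Meek, 1995).

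The true DAG $G$ has vertices $\mathbf M\cup\mathbf L\cup\mathbf O$. Here $\mathbf M$ contains the measured variables, $\mathbf L$ the latents of interest, and $\mathbf O$ everything else. Each $M\in\mathbf M$ is a child of a designated latent $Latent(M)$. The set of indicators assigned to $L$ is $\mathbf{Measured}(L)$. No other restriction is placed on $G$. A discarded indicator is moved from $\mathbf M$ to $\mathbf O$.

As in Spirtes (1996), $G$ is **almost pure** if, for each $M\in\mathbf M$, $Latent(M)$ d-separates $M$ from the rest of $\mathbf M\cup\mathbf L$. Call $G$ **block pure** if each $L\in\mathbf L$ d-separates $\mathbf{Measured}(L)$ from the rest of $\mathbf M\cup\mathbf L$. Thus $G$ is almost pure exactly when it is block pure and each latent d-separates every two of its own indicators. A latent is **isolated** if no trek joins it to another member of $\mathbf L$.

A distribution has a **one factor model** with $r$ categories if it is a mixture of $r$ product distributions. The model is **overidentified** if some polynomial in the cell probabilities vanishes on all such mixtures but not on all distributions.

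A set of children of an $r$ category variable is **adequate** if it satisfies (1) or if its one factor model with $r$ categories is overidentified. For example:

- three indicators with at least $r$ categories each are adequate;
- two indicators with more than $r$ categories each are adequate, since their table has rank at most $r$;
- three five-point items are adequate for $r\le 9$, and ten binary items for $r\le 93$.

## 3. Outline of the Algorithm

### 3.1 The Input

The algorithm is given:

1. a sample of size $N$ on $\mathbf M$;
2. the function $Latent$, with at least two latents;
3. the number of categories of each member of $\mathbf L$.

It is told nothing about $\mathbf O$.

### 3.2 The Output

The output represents a set of causal structures over $\mathbf L$, as explained in section 4. If no subset of the indicators is accepted, the algorithm reports this and stops.

### 3.3 Outline of the Algorithm

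1. Search for a subset of $\mathbf M$ that gives each latent an adequate set of indicators and passes the tests of section 5. Such a subset is **accepted**.
2. Run the PC or FCI algorithm on $\mathbf L$, deciding conditional independence from an accepted subset as in section 6.

For definiteness, a model passes a test when its total variation distance from the empirical distribution is at most $N^{-1/3}$.

### 3.4 The Correctness of the Algorithm

**Main Theorem:** Suppose that

1. the input is correct;
2. the observations are drawn independently from a parameterization of $G$;
3. the prior over the parameterizations of $G$ is absolutely continuous.

Then with probability 1 the following hold for all sufficiently large $N$.

(i) Whichever accepted subset is used, every decision in step 2 agrees with d-separation in $G$. Hence the output of FCI is correct, and so is the output of PC if $\mathbf L$ is causally sufficient.

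(ii) Every almost pure subset that gives each latent an adequate set of indicators is accepted.

The Main Theorem follows from Theorems 2 and 3 below. Only finitely many models can be tested, and each is a compact set of distributions. By Hoeffding's inequality and the Borel–Cantelli lemma, the empirical distribution is almost surely within $N^{-1/3}$ of the true one for all large $N$. So all tests eventually give their population answers. Now apply Theorems 2 and 3 to each of the finitely many subsets of $\mathbf M$.

## 4. The PC and FCI Algorithms

Both algorithms are used unchanged. The set $\mathbf L$ is **causally sufficient** if no vertex outside $\mathbf L$ has directed paths to two members of $\mathbf L$ with interiors outside $\mathbf L$. In that case the causal DAG over $\mathbf L$ has an edge $A\to B$ when $G$ has a directed path from $A$ to $B$ with interior outside $\mathbf L$.

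Given correct answers about d-separation, PC returns the pattern representing the DAGs that have the same d-separations as this causal DAG. Without causal sufficiency, FCI returns a representation of a set of DAGs that includes $G$ (Spirtes, Glymour and Scheines, 1993).

## 5. Purification

### 5.1 The Input

The input is that of section 3.1, together with a candidate subset that gives each latent an adequate set of indicators. From now on $\mathbf M$ denotes this subset.

### 5.2 The Output

The candidate is accepted or rejected.

### 5.3 Outline of the Algorithm

For each latent $L$ and each indicator $Y$ of another latent, test whether $\mathbf{Measured}(L)\cup\{Y\}$ has a one factor model with as many categories as $L$. If all these models hold in the population, say that the distribution **passes the $n\times1$ tests**.

Tests of this form are due to Spirtes (1996), following Scheines (1993). The change is in the choice of $n$. Spirtes requires the $n+1$ variables together to be overidentified, whereas I require the $n$ indicators to be adequate. Section 7 shows that the former requirement is not enough. Candidates can be generated by greedy deletion or by exhaustive search, and the guarantee does not depend on the choice.

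### 5.4 Correctness of the Algorithm

The first theorem concerns a single test.

**Theorem 1:** Let $L$ be a vertex with $r$ categories in any DAG $G$. Let $\mathbf S$ be an adequate set of children of $L$, and let $Y$ be a vertex outside $\mathbf S\cup\{L\}$. For almost every parameterization, if $P(\mathbf S\cup\{Y\})$ has a one factor model with $r$ categories, then

(a) $L$ d-separates $\mathbf S$ from $Y$;

(b) if a trek joins $L$ and $Y$, then $L$ d-separates every two members of $\mathbf S$.

Faithfulness alone does not give this, because the factor in the fitted model need not be $L$ or any other variable in $G$.

**Theorem 2:** Suppose that there are at least two latents and each $\mathbf{Measured}(L)$ is adequate. If $G$ is almost pure, every parameterization passes the $n\times1$ tests. Conversely, for almost every parameterization, passing the tests implies that $G$ is block pure and that each non-isolated latent d-separates every two of its indicators.

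So when no latent is isolated, passing the tests is almost surely equivalent to almost purity. This supplies the missing converse to Theorem 2 of Spirtes (1996). Theorem 4 shows that the exception for isolated latents cannot be dropped, and Theorem 3 shows that it does no harm.

Dependence within latent classes can also be detected by arranging the table as a matrix and testing its rank. Mazaheri, Gordon, Rabani and Schulman (2023) do this for a single latent class variable. Such a rank constraint is vacuous unless the table has more than $r^2$ cells, which takes about $2\log_2 r$ binary items. Condition (1) takes $\log_2r+\log_2\log_2r+O(1)$.

## 6. Testing for Conditional Independence Among Latent Variables

### 6.1 The Input

The input is an accepted subset, two latents $A$ and $B$, and a set $\mathbf Q\subseteq\mathbf L\setminus\{A,B\}$.

### 6.2 The Output

The output is a decision whether $A$ and $B$ are independent given $\mathbf Q$.

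### 6.3 Outline of the Algorithm

Put $\mathbf K=\{A,B\}\cup\mathbf Q$. In Spirtes's model $Test(A,B,\mathbf Q)$, the latents in $\mathbf K$ have their specified numbers of categories. They may have any joint distribution in which $A$ and $B$ are independent given $\mathbf Q$. Each of their indicators has its own latent as its only parent. Independence is accepted when this model fits the distribution of $\mathbf{Measured}(\mathbf K)$.

### 6.4 Correctness of the Algorithm

**Theorem 3:** Under the hypotheses of Theorem 2, the following holds for almost every parameterization that passes the $n\times1$ tests. For all $A$, $B$ and $\mathbf Q$, the model $Test(A,B,\mathbf Q)$ has a parameterization with marginal $P(\mathbf{Measured}(\mathbf K))$ if and only if $\mathbf Q$ d-separates $A$ from $B$ in $G$.

Unlike Theorem 4 of Spirtes (1996), this has no identifiability hypothesis. Indeed, the one factor model of an adequate set need not be identified, as the case of two indicators shows. The proof establishes that one further variable dependent on the latent identifies it.

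For comparison, Allman, Matias and Rhodes (2009) identify a latent class model from $2\lceil\log_2r\rceil+1$ binary items. Sharper results, such as those of Ballico, Bernardi, Catalisano and Chiantini (2011) and Casarotti and Mella (2019), draw on knowledge of the dimensions of the models. The argument here needs no such knowledge and covers all numbers of categories.

## 7. The Number of Indicators

A **design** specifies the latents (at least two), their indicators, and the numbers of categories of both. It **certifies purity** for a class of DAGs if, for every DAG in the class with that design and almost every parameterization, passing the $n\times1$ tests implies almost purity. Call $G$ **regular** if no member of $\mathbf M$ is an ancestor of a member of $\mathbf L$, and every two members of $\mathbf L$ are joined by a trek.

**Theorem 4:** Suppose that each latent has at least two indicators, and that indicators of the same latent have equally many categories.

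(a) The design certifies purity for all DAGs if and only if, for each $L$, the one factor model of $\mathbf{Measured}(L)$ is overidentified.

(b) It certifies purity for regular DAGs if and only if, for each $L$, the one factor model of $\mathbf{Measured}(L)$ together with one further binary variable is overidentified.

When either condition fails, some DAG in the corresponding class is not almost pure, and yet on a nonempty open set of parameterizations gives a distribution on $\mathbf M$ that is also generated by an almost pure DAG.

The last statement means that no other test that accepts all almost pure models could do better.

For $n$ binary variables, the one factor model has dimension $\min(2^n,r(n+1))-1$, except that it is one smaller when $n=4$ and $r=3$ (Catalisano, Geramita and Gimigliano, 2011). So for binary indicators, (a) reads $r(n+1)<2^n$ and (b) reads $r(n+2)<2^{n+1}$.

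| Number of binary indicators | 3 | 4 | 5 | 6 | 8 | 10 |
|---|---|---|---|---|---|---|
| Main Theorem | 2 | 3 | 5 | 9 | 28 | 93 |
| Purity, all DAGs (exact) | none | 3 | 5 | 9 | 28 | 93 |
| Purity, regular DAGs (exact) | 3 | 5 | 9 | 15 | 51 | 170 |

Table 1: Largest Number of Latent Categories

Exceeding (1) by a single category can already produce a false causal conclusion. Let $A$ have four categories and four binary indicators $A_1,\dots,A_4$. Let $B$ and $C$ be binary, with three binary indicators each. Let the only other edges be $A_1\to B$ and $A_1\to C$. The $4\times1$ models for $A$ are overidentified, with 23 parameters for 31 free cell probabilities.

The two category model of three binary variables has nonempty interior. Hence, on an open set of parameterizations, $P(A_2,A_3,A_4\mid A_1)$ has such a model for both values of $A_1$. This set is nonempty, since we may let $A_1$ ignore $A$ and let $A$ use only two categories.

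On this set, pair $A_1$ with the class in that two category model. The pair is a four category latent for which all four indicators are pure, and given which $B$ and $C$ are independent. So all the $n\times1$ tests are passed and $Test(B,C,\{A\})$ fits, although $A$ does not d-separate $B$ from $C$.

## 8. Conclusion

Condition (1) does for discrete models what three indicators do for linear models. Under it, neither the purity of the surviving indicators nor identifiability has to be assumed. The guarantees hold almost everywhere and in the large sample limit, and they require the numbers of latent categories to be known. I have not obtained finite sample bounds, or the exact thresholds of Theorem 4 when indicators of one latent have unequal numbers of categories.

## Appendix

Lemmas 1 to 6 concern tables, and Lemmas 7 and 8 connect tables with graphs.

Let $\mathbf S=\{X_1,\dots,X_n\}$, $H_i=\mathbb C^{d_i}$ and $H=H_1\otimes\dots\otimes H_n$. Put $D=\dim H$ and $m=1+\sum(d_i-1)$. Let $Z_i\subset H_i$ be the space of vectors whose coordinates sum to zero. An **$i$-operator** is a linear map of $H$ that acts on the factor $H_i$ only. A **local operator** is an $i$-operator for some $i$.

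The product tensors form an irreducible variety of dimension $m$. Its tangent space at $q\ne0$ is
$$T(q)=\operatorname{span}\{gq: g\text{ local}\}.$$
Let $\sigma_k$ be the closure of the set of sums of $k$ product tensors, with $\sigma_0=\{0\}$. For complex varieties, "closed" and "dense" refer to the Zariski topology. A property holds for **general** points if the set where it fails is not dense.

I use Terracini's lemma (see Zak, 1993) in the following form. If $z=q_1+\dots+q_k$ is a sum of product tensors, then $\sum T(q_l)$ lies in the Zariski tangent space of $\sigma_k$ at $z$, and has dimension at most $\dim\sigma_k$. For general $q_1,\dots,q_k$ it equals that tangent space and has dimension $\dim\sigma_k$.

Let $\Omega_k$ be the open set of $k$-tuples of nonzero product tensors for which $\dim\sum T(q_l)=\dim\sigma_k$. Rescaling the entries separately by nonzero constants preserves both $\Omega_k$ and $\sum T(q_l)$.

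For an $r$-tuple $p$ of product tensors and $t\in\mathbb C^r$, write
$$x=\sum_l p_l,\qquad y=\sum_l t_lp_l,\qquad T=\sum_lT(p_l),\qquad T'=\sum_{l\ge2}T(p_l).$$
For a fixed linear map $f$, the conditions $fp_l\in T$ and $fx\in T$ are closed in $\Omega_r$. If one of them holds on a dense set, it holds throughout $\Omega_r$.

Let $\tau\subseteq H\oplus H=H\otimes\mathbb C^2$ be the closure of the set of all pairs $(x,y)$. This is the variety $\sigma_r$ for $\mathbf S$ together with one binary variable. A polynomial that vanishes on a set of positive measure vanishes identically. So if $P(\mathbf S\cup\{Y\})$ has a one factor model on a set of parameterizations of positive measure, then
$$\big(P(\mathbf S),\,P(\mathbf S,Y=k)\big)\in\tau\quad\text{for every parameterization and every category }k.\tag{2}$$

The one factor model of $\mathbf S$ is overidentified exactly when $\sigma_r\ne H$. An adequate set therefore falls under one of two cases.

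**Case 1:** $\sigma_r\ne H$.

**Case 2:** $\sigma_r=H$ and $rm=D$. Here $H=\bigoplus_lT(p_l)$ for general $p$.

The first lemma is a form of Palatini's lemma. The second uses a perturbation argument of Flanders (1962).

**Lemma 1:** If $\mathbf S$ is adequate, then $\dim\sigma_r\ge\dim\sigma_{r-1}+2$, $\sigma_{r-1}\ne\sigma_{r-2}$, and $p_1\notin T'$ for general $p$.

Proof. Take general $q_1,\dots,q_k$ and project the product tensors to $H/\sum T(q_l)$. The closure of the image is an irreducible cone that spans the quotient. By Terracini's lemma its dimension is $\dim\sigma_{k+1}-\dim\sigma_k$. If this is at most 1, the cone is a linear space, so it is the whole quotient and $\sigma_{k+1}=H$.

This proves the first claim in Case 1. In Case 2 the difference of dimensions is at least $m\ge2$. In both cases $\sigma_{r-1}\ne H$, so taking $k=r-2$ gives the second claim. Finally, $T'$ is a proper subspace that does not depend on $p_1$, and product tensors span $H$. Q.E.D.

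**Lemma 2:** Let $q\in\Omega_k$, and let $w_l\in T(q_l)$ satisfy $\sum w_l=0$. Then $gw_l\in\sum_jT(q_j)$ for every $l$ and every local $g$.

Proof. Take $l=1$. Define $\Phi_\epsilon:\bigoplus T(q_j)\to H$ by
$$\Phi_\epsilon(v)=(1+\epsilon g)v_1+v_2+\dots+v_k.$$
For small $\epsilon$ we have $(1+\epsilon g)T(q_1)=T((1+\epsilon g)q_1)$, so $\Phi_\epsilon$ has rank at most $\dim\sigma_k$. Also $\Phi_\epsilon(w)=\epsilon gw_1$. Hence the augmented matrix $[\Phi_\epsilon\mid gw_1]$ has rank at most $\dim\sigma_k$ for small $\epsilon\ne0$, and so also for $\epsilon=0$. But $\Phi_0$ already has that rank. Q.E.D.

Gesmundo, Han and Lovitz (2024) study the linear maps that preserve $\sigma_r$, and the next proof uses their Lie algebra. The commutator step is the one familiar from the universality of two-bit quantum gates (DiVincenzo, 1995). Adequacy is not assumed.

**Lemma 3:** Say that distinct factors $i$ and $j$ are **merged** if, for general $p$, we have $ghp_1\in T$ for all $i$-operators $g$ and $j$-operators $h$. Suppose that $i$ is merged with every member of a nonempty set $J$. Then for general $p$, $T$ contains $fp_l$ for every $l$ and every linear $f$ acting only on the factors in $J\cup\{i\}$. In particular, if $i$ is merged with all the other factors, then $\sigma_r=H$.

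Proof. Let $\mathfrak s$ be the set of $f\in\operatorname{End}(H)$ such that $fx$ is tangent to $\sigma_r$ at general $x\in\sigma_r$. These are the linear vector fields that map the ideal of $\sigma_r$ into itself, so $\mathfrak s$ is a Lie algebra.

By symmetry among the $p_l$, $\mathfrak s$ contains $gh$ for every $i$-operator $g$ and every $j$-operator $h$ with $j\in J$. We have
$$[g\otimes f\otimes1,\;g'\otimes1\otimes h]=[g,g']\otimes f\otimes h,$$
and commutators of traceless matrices span $\mathfrak{sl}(H_i)$. Adding the members of $J$ one at a time shows that $\mathfrak s$ contains
$$\mathfrak a=\mathfrak{sl}(H_i)\otimes\bigotimes_{j\in J}\operatorname{End}(H_j).$$

So $f\sum\lambda_lp_l\in T$ for $f\in\mathfrak a$ and general $\lambda$, and hence $fp_l\in T$. Since $p_l$ is a nonzero product tensor, $\mathfrak ap_l$ contains its image under every map acting on the factors in $J\cup\{i\}$. Q.E.D.

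The next proof recovers the $t_l$ as the values of $s$ at which the rank of $y-sx$ drops. For matrices this idea goes back to Jennrich (see Harshman, 1970).

**Lemma 4:** Let $\mathbf S$ be adequate and $(p,t)$ general. If $x=\sum_{l=1}^rq_l$ and $y=\sum_{l=1}^rs_lq_l$, with product tensors $q_l$, then after renumbering $q_l=p_l$ and $s_l=t_l$ for all $l$.

Proof. On $\Omega_r$ the sum map has constant rank $\dim\sigma_r$, so its fibres have dimension $rm-\dim\sigma_r$. By Lemma 1, the set
$$R=\Big\{p\in\Omega_r:\sum p_l\in\sigma_{r-1}\Big\}$$
has dimension at most $rm-2$.

Consider the triples $(p,t,s)$ with $p\in\Omega_r$, $s\notin\{t_1,\dots,t_r\}$ and $y-sx\in\sigma_{r-1}$. Replacing each $p_l$ by $(t_l-s)p_l$ embeds this set in $R\times\mathbb C^{r+1}$. Its dimension is therefore less than $rm+r$, the dimension of the set of all $(p,t)$. So for general $(p,t)$, we have $y-sx\in\sigma_{r-1}$ only when $s$ is one of the $t_j$.

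Each $y-s_lx$ lies in $\sigma_{r-1}$, so each $s_l$ is one of the $t_j$. If two of the $s_l$ equalled $t_j$, then $y-t_jx$ would lie in $\sigma_{r-2}$. This is impossible, since it is a general point of $\sigma_{r-1}$. So we may renumber to make $s_l=t_l$.

The tangent space of $\sigma_{r-1}$ at $y-t_1x$ is $T'$. Since $y-t_1x=\sum_{l\ge2}(t_l-t_1)q_l$, it contains $T(q_l)$ for $l\ge2$. Hence for every local $g$,
$$g(p_1-q_1)=\sum_{l\ge2}g(q_l-p_l)\in T'.$$
If $q_1$ were not a multiple of $p_1$, some local $g$ would satisfy $gq_1=0$ and $gp_1=p_1$, contrary to $p_1\notin T'$. So $q_1=\mu p_1$, and taking $g=1$ gives $\mu=1$. The same argument applies to the other indices. Q.E.D.

**Lemma 5:** Let $\mathbf S$ be adequate and fix $i$. Let $\gamma_k$ be the $i$-operator that projects on the $k$th coordinate. Write $p_l=a_l\otimes c_l$ with $a_l\in H_i$, and put $\tau_x=\{z:(x,z)\in\tau\}$. For general $p$:

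(a) $\gamma_kx\notin\tau_x$ for some $k$;

(b) for each $l$, $\tau_x$ contains no translate of $Z_i\otimes c_l$.

Proof. *Case 1.* Let $F$ be a polynomial that vanishes on $\sigma_r$, and let $h$ be local. By Terracini's lemma, the polynomial $(x,z)\mapsto dF_x(hz)$ vanishes at every pair $(\sum q_l,\sum s_lq_l)$. It therefore vanishes on $\tau$. So for general $p$,
$$hz\in T\quad\text{for all }z\in\tau_x\text{ and all local }h.\tag{3}$$

Suppose that (a) fails on a dense set. By (3), $h\gamma_kx\in T$ for all $h$ and $k$, throughout $\Omega_r$. Rescaling $p_1$ and subtracting gives $h\gamma_kp_1\in T$. For general $p$, the $\gamma_kp_1$ span $H_i\otimes c_1$. So $i$ is merged with every other factor.

Suppose that (b) fails on a dense set, say for $l=1$. Taking differences in (3) gives $h(Z_i\otimes c_1)\subseteq T$. Also $hp_1\in T$, and a general $a_1$ spans $H_i$ together with $Z_i$. Again $i$ is merged with every other factor.

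In either event Lemma 3 gives $\sigma_r=H$, a contradiction.

*Case 2.* The sum map is a dominant map between irreducible varieties of equal dimension. So a general $x$ has finitely many decompositions $x=\sum q_l$, and they all avoid any prescribed proper closed set. We may thus assume that in each of them the $T(q_l)$ are independent, and that the $i$th factor of each $q_l$ has nonzero coordinates and nonzero sum.

For general $x$, the set $\tau_x$ is the union of the finitely many spaces $\operatorname{span}(q_1,\dots,q_r)$. To see this, note that the points added in taking the closure $\tau$ form a set of dimension less than $\dim\tau$. Over a general $x$ they have dimension less than $\dim\tau-D$, whereas every component of $\tau_x$ has dimension $\dim\tau-D$. So the union is dense in $\tau_x$, and it is closed.

If (a) fails, one of these spans contains $z=\gamma_1x\ne0$. Put $h=\gamma_2$. If (b) fails, the translate lies in a single span, which therefore contains a nonzero $z\in Z_i\otimes c_l$. In this event let $h$ be an $i$-operator whose kernel in $H_i$ is $Z_i$.

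In both events $hz=0$ and every $hq_j\ne0$. Writing $z=\sum\lambda_jq_j$ gives a nontrivial relation $\sum\lambda_jhq_j=0$. This contradicts the independence of the $T(q_j)$. Q.E.D.

**Lemma 6:** Let $\mathbf S$ be adequate, $i\ne j$, and $(p,t)$ general. For any $l$, write $p_l=a\otimes b\otimes c$ with $a\in H_i$ and $b\in H_j$. There are $\alpha\in Z_i$ and $\beta\in Z_j$ such that, for $u=\alpha\otimes\beta\otimes c$, the vector $(u,t_lu)$ is not tangent to $\tau$ at $(x,y)$.

Proof. Take $l=1$, and suppose that the claim fails on a dense set of $(p,t)$. We may assume there that $a\notin Z_i$, $b\notin Z_j$, and the $t_l$ are distinct. Fix a nonzero $\alpha\in Z_i$, and let $\beta\in Z_j$. By Terracini's lemma for $\tau$, there are $v_l\in T(p_l)$ and scalars $s_l$ with
$$u=\sum v_l,\qquad t_1u=\sum(t_lv_l+s_lp_l).$$
Therefore
$$s_1p_1+\sum_{l\ge2}\big((t_l-t_1)v_l+s_lp_l\big)=0.$$
By Lemma 1, $s_1=0$. Lemma 2, applied to $p_2,\dots,p_r$, now gives $gv_l\in T'$ for all $l\ge2$ and all local $g$. Hence $g(u-v_1)\in T'$.

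Choose an $i$-operator $g$ with image $\mathbb Ca$ in $H_i$ such that $ga=0$ and $g\alpha=a$. Then $gu=a\otimes\beta\otimes c$, and $gv_1$ is a multiple of $p_1$. Since $Z_j$ and $b$ span $H_j$,
$$hp_1\in T'+\mathbb Cp_1\quad\text{for every }j\text{-operator }h.\tag{4}$$
This rank condition holds on a dense set, and hence for general $p$. In Case 2 it contradicts $T(p_1)\cap T'=0$.

In Case 1, fix general $p_2,\dots,p_r$, and let $F:H\to H/T'$ be the projection. By (4), $F(hq)\wedge F(q)=0$ for general product tensors $q$, and hence for all of them. Let $g$ act on a factor other than $j$. Substitute $(1+\epsilon g)p_1$ for $q$ and take the coefficient of $\epsilon$:
$$F(hgp_1)\wedge F(p_1)+F(hp_1)\wedge F(gp_1)=0.$$
Here $F(p_1)\ne0$, and $F(hp_1)=\mu F(p_1)$ for some $\mu$. So $F(hgp_1-\mu gp_1)$ is a multiple of $F(p_1)$, which gives $hgp_1\in T$. Thus $j$ is merged with every other factor, and Lemma 3 gives $\sigma_r=H$, a contradiction. Q.E.D.

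Now let $\mathbf S$ be any set of children of $L$ in $G$, and let $Y\notin\mathbf S\cup\{L\}$. Let $G^\circ$ be $G$ with $\mathbf S$ deleted. No descendant of a member of $\mathbf S$ is an ancestor of $L$. This has two consequences for a path that d-connects given $L$.

- If it avoids $\mathbf S$, it also d-connects given $L$ in $G^\circ$.
- If it begins with an edge out of a member of $\mathbf S$, it has no collider, so it is directed and avoids $L$.

A parameterization of $G$ is **basic** if the variables outside $\mathbf S$ ignore their parents in $\mathbf S$, and each member of $\mathbf S$ ignores all its parents except $L$. It consists of a parameterization of $G^\circ$ and the tables $P(X_i\mid L)$. "Almost every basic parameterization" refers to these parameters.

For a basic parameterization and a category $k$ of $Y$, put $p_l=P(\mathbf S,L=l)$ and $t_l=P(Y=k\mid L=l)$. The $p_l$ are product tensors, $x=P(\mathbf S)$, and $y=P(\mathbf S,Y=k)$.

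**Lemma 7:** Consider a property of general $p$ that is unaffected by multiplying all the $p_l$ by one nonzero constant. It holds for almost every basic parameterization. If $G^\circ$ contains a trek between $L$ and $Y$, the same is true of such properties of general $(p,t)$.

Proof. Every tuple of positive product tensors of total mass 1 arises, by letting $L$ ignore its parents.

If there is a trek, such a tuple arises together with any $t\in(0,1)^r$. Let the variables on the trek ignore all edges off it. Let those other than $L$ carry copies of one bit, which $Y$ reports by whether it equals $k$. If the trek is directed out of $L$, the vertex after $L$ sets the bit with probability $t_l$ when $L=l$. Otherwise the source of the trek sets it with probability $\sum_lP(L=l)t_l$, and the table of $L$ is given by Bayes's rule.

The tuples so obtained, with their common multiples in $p$, are dense. The closure of the set where the property fails is a proper closed set invariant under this scaling. So some polynomial that vanishes on it is nonzero at one of these basic parameterizations. As a function of the parameters it is a nonzero rational function, and is therefore nonzero almost everywhere. Q.E.D.

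The properties in Lemmas 4 to 6 are all unaffected by common scaling. In the next lemma, $a=P(X_i\mid L=l)$ and $b=P(X_j\mid L=l)$. The symbols $c_l$ and $c$ are defined by $p_l=a\otimes c_l=a\otimes b\otimes c$.

**Lemma 8:** Suppose that a path starts at $X_i$, d-connects its endpoints given $L$, and has no interior vertex in $\mathbf S$. For almost every basic parameterization the following hold.

(a) If the path ends at $Y$ and is out of $X_i$, then for each $k$ some parameterization of $G$ has $P(\mathbf S)=x$ and $P(\mathbf S,Y=1)=\gamma_kx$.

(b) If the path ends at $Y$ and is into $X_i$, there are $l$ and $k$ such that, for all small real $\alpha\in Z_i$, some parameterization has $P(\mathbf S)=x$ and $P(\mathbf S,Y=k)=y+\alpha\otimes c_l$.

(c) If the path ends at $X_j$, there is an $l$ such that, for all small real $\alpha\in Z_i$ and $\beta\in Z_j$, some parameterization has
$$P(\mathbf S,L=l)=p_l+\alpha\otimes\beta\otimes c,\qquad P(\mathbf S,L=l')=p_{l'}\quad(l'\ne l).$$
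If $L$ d-separates $\mathbf S$ from $Y$, this parameterization leaves $P(L,Y)$ unchanged.

Proof. We may assume that the basic parameterization is positive, and faithful on $G^\circ$.

(a) The path is directed. Let its second vertex record whether $X_i=k$, and copy this bit to $Y$. No altered vertex is an ancestor of $L$, so $P(\mathbf S,L)$ is unchanged.

(b) Let the first edge be $X_i\leftarrow W$. Then $W\ne L$. Either $W=Y$, or $W$ and $Y$ are d-connected given $L$ in $G^\circ$. So there are $l$, $w$ and $k$ such that the variable $\xi=1_{W=w}-P(W=w\mid L=l)$ satisfies
$$\kappa=E(\xi\,1_{Y=k}\mid L=l)\ne0.$$
When $L=l$, give $X_i$ the conditional distribution $a+\xi\alpha/\kappa$. Change nothing else.

(c) Suppose first that the path is into both endpoints, with end edges $X_i\leftarrow W$ and $W'\to X_j$. Possibly $W=W'$. As in (b), there is an $l$ and there are functions $\xi(W)$ and $\xi'(W')$, of mean zero given $L=l$, with $\kappa=E(\xi\xi'\mid L=l)\ne0$. When $L=l$, give $X_i$ the distribution $a+\xi\alpha/\kappa$ and $X_j$ the distribution $b+\xi'\beta$. Their joint distribution given $L=l$ becomes $a\otimes b+\alpha\otimes\beta$. The distribution on $G^\circ$ is unchanged.

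Otherwise the path is directed, say from $X_i$ to $X_j$. Take any $l$. Generate a bit that equals 1 with probability $\frac12+\alpha(X_i)/a(X_i)$, and copy it along the path. If the path is a single edge, generate it within the table of $X_j$. When $L=l$, give $X_j$ the distribution $b+\beta/2$ if the bit is 1, and $b-\beta/2$ otherwise. Again the joint distribution is $a\otimes b+\alpha\otimes\beta$.

The altered vertices are descendants of $X_i$, so they are not ancestors of $L$. If $L$ d-separates $\mathbf S$ from $Y$, they are not ancestors of $Y$ either. Q.E.D.

**Proof of Theorem 1.** The conclusions concern only the graph. So it suffices to prove them when the one factor model holds on a set of positive measure. Then (2) holds.

Suppose that (a) fails. Take a shortest path that d-connects a member $X_i$ of $\mathbf S$ to $Y$ given $L$. It has no interior vertex in $\mathbf S$. By Lemma 7, choose a basic parameterization to which Lemmas 5 and 8 both apply.

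If the path is out of $X_i$, then (2) and Lemma 8(a) put every $\gamma_kx$ in $\tau_x$. If it is into $X_i$, then (2) and Lemma 8(b) put $y+Z_i\otimes c_l$ in $\tau_x$, because small real vectors are dense in $Z_i$. Both conclusions contradict Lemma 5. This proves (a).

Now suppose that a trek joins $L$ and $Y$. A member of $\mathbf S$ on it is not an ancestor of $L$, so it would have a directed path to $Y$ avoiding $L$, contrary to (a). Hence the trek lies in $G^\circ$.

Suppose that (b) fails. Take a shortest path that d-connects two members $X_i,X_j$ of $\mathbf S$ given $L$. It has no interior vertex in $\mathbf S$. By Lemma 7, choose a basic parameterization to which Lemmas 6 and 8 both apply. By (a), every parameterization satisfies
$$P(\mathbf S,Y=k)=\sum_lP(Y=k\mid L=l)\,P(\mathbf S,L=l).$$
So (2) and Lemma 8(c) give
$$(x,y)+(u,t_lu)\in\tau,\qquad u=\alpha\otimes\beta\otimes c,\tag{5}$$
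for all small real $\alpha\in Z_i$ and $\beta\in Z_j$. Scaling $\alpha$ shows that $(u,t_lu)$ is tangent to $\tau$ at $(x,y)$. By bilinearity this holds for all $\alpha\in Z_i$ and $\beta\in Z_j$, contrary to Lemma 6. Q.E.D.

**Proof of Theorem 2.** If $G$ is almost pure, the members of $\mathbf{Measured}(L)\cup\{Y\}$ are mutually independent given $L$, so the tests are passed.

Conversely, discard the null sets of Theorem 1 and suppose that the tests are passed. Then each $L$ d-separates its indicators from all the other measured variables.

A path that d-connects an indicator of $L$ to another latent $L'$, given $L$, yields such a path to any indicator $Y$ of $L'$. We stop at $Y$ if the path contains it, and otherwise append $L'\to Y$. So no such path exists, and $G$ is block pure.

In the same way, a trek between $L$ and $L'$ yields a trek between $L$ and $Y$. Theorem 1(b) therefore applies to every non-isolated $L$. Q.E.D.

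**Proof of Theorem 3.** We may assume that $G$ has the properties given by Theorem 2, and that $P$ is positive and faithful. Write $\mathbf S_L=\mathbf{Measured}(L)$, and let $\Lambda_L$ be the matrix with columns $P(\mathbf S_L\mid L=l)$.

Let $\mathbf K_0$ consist of the members of $\mathbf K$ that are joined by a trek to another member of $\mathbf K$. Put $\mathbf K_1=\mathbf K\setminus\mathbf K_0$. Each member of $\mathbf K_1$ is independent of the rest of $\mathbf K$. By block purity,
$$P(\mathbf{Measured}(\mathbf K))=\Big[\Big(\bigotimes_{L\in\mathbf K_0}\Lambda_L\Big)P(\mathbf K_0)\Big]\otimes\bigotimes_{L\in\mathbf K_1}P(\mathbf S_L).\tag{6}$$

Two further facts hold almost everywhere. First, $P(\mathbf S_L)\notin\sigma_{r-1}$ for each $L$, where $r$ is the number of categories of $L$. Indeed, membership is a polynomial condition, and it fails at some basic parameterization by Lemmas 1 and 7.

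Second, let $L\in\mathbf K_0$. A trek joins $L$ to an indicator $Y$ of another member of $\mathbf K$. As in the proof of Theorem 1, it avoids $\mathbf S_L$. Since $L$ is not isolated, the $p_l=P(\mathbf S_L,L=l)$ are product tensors in every parameterization. With $t_l=P(Y=1\mid L=l)$, the pair $(p,t)$ is a rational function of the parameters. By Lemma 7 it lies in the open set of Lemma 4 for some parameterization, and hence for almost every one.

Suppose that a parameterization $P'$ of $Test(A,B,\mathbf Q)$ has marginal (6), and define $\Lambda'_L$ from $P'$. The columns of $\Lambda'_L$ are product tensors whose span contains $P(\mathbf S_L)$. By the first fact they are linearly independent. So $\bigotimes_{L\in\mathbf K}\Lambda'_L$ is injective.

For $L\in\mathbf K_0$, $P'$ gives a one factor model of $\mathbf S_L\cup\{Y\}$ with factor $L$. By the second fact and Lemma 4, $\Lambda'_L=\Lambda_L$ after the categories of $L$ are renumbered. Comparing (6) with $(\bigotimes\Lambda'_L)P'(\mathbf K)$ and using injectivity gives
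$$P'(\mathbf K)=P(\mathbf K_0)\otimes\bigotimes_{L\in\mathbf K_1}P'(L).\tag{7}$$

Every distribution of the form (7) agrees with $P$ on whether $A$ and $B$ are independent given $\mathbf Q$. If $A$ or $B$ is in $\mathbf K_1$, the independence holds in both. Otherwise, in both it is equivalent to independence given $\mathbf Q\cap\mathbf K_0$ under $P(\mathbf K_0)$. The independence holds in $P'$, so it holds in $P$, and faithfulness gives the d-separation.

Conversely, suppose that the d-separation holds. For $L\in\mathbf K_0$, use the true tables $P(M\mid L)$. For $L\in\mathbf K_1$, take $P'(L)$ and the tables from a one factor model of $P(\mathbf S_L)$, which exists because the tests are passed. Define $P'(\mathbf K)$ by (7). This is a parameterization of $Test(A,B,\mathbf Q)$ with marginal (6). Q.E.D.

**Proof of Theorem 4.** For sufficiency, suppose that the tests are passed on a set of positive measure. Indicators of one latent have equally many categories, so permuting them preserves the relation of being merged. I also use the following consequence of Lemma 7. If factors $i$ and $j$ are not merged, then for almost every basic parameterization and every $l$,
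$$Z_i\otimes Z_j\otimes c\not\subseteq T.$$
This holds because $H_i\otimes H_j\otimes c\subseteq Z_i\otimes Z_j\otimes c+T(p_l)$.

*Sufficiency in (a).* By Theorem 2, $G$ is block pure. For $\mathbf S=\mathbf{Measured}(L)$, we have $P(\mathbf S)\in\sigma_r$ in every parameterization. Suppose that two members of $\mathbf S$ are d-connected given $L$. Apply Lemma 8(c) to a shortest such path. It shows that $Z_i\otimes Z_j\otimes c$ is tangent to $\sigma_r$ at $x$, so $i$ and $j$ are merged. By symmetry all pairs are merged, and Lemma 3 gives $\sigma_r=H$, a contradiction.

*Sufficiency in (b).* Here Lemma 3 is applied to $H\otimes\mathbb C^2$, with the product tensors $p_l\otimes(1,t_l)$. Write $\hat T$ for the sum of their tangent spaces. The hypothesis is that $\tau\ne H\otimes\mathbb C^2$ for each latent.

By regularity, a trek between two latents contains no measured variable. So for each $L$ and each indicator $Y$ of another latent, $G^\circ$ contains a trek between $L$ and $Y$. Lemma 7 thus applies to $(p,t)$.

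Suppose that indicators $X$ and $Y$ of different latents are d-connected given $Latent(X)$. Take a shortest path over all such ordered pairs. It has no measured interior vertex, since cutting it there would give a shorter one.

If the path is out of $X$, it is directed, and by regularity contains no member of $\mathbf L$. It is then into $Y$ and d-connects given $Latent(Y)$. Exchanging $X$ and $Y$ if necessary, we may assume that it is into $X=X_i$.

By (2) and Lemma 8(b), $Z_i\otimes c_l\otimes(0,1)\subseteq\hat T$. Together with the tangent space at $p_l\otimes(1,t_l)$, this gives $H_i\otimes c_l\otimes\mathbb C^2\subseteq\hat T$. So the last factor is merged with $i$, and by symmetry with every other factor. Lemma 3 gives $\tau=H\otimes\mathbb C^2$, a contradiction. As in the proof of Theorem 2, it follows that $G$ is block pure.

Suppose next that two indicators of $L$ are d-connected given $L$. The derivation of (5) applies, and shows that two of the first $n$ factors are merged in $H\otimes\mathbb C^2$. By symmetry every two of them are. By Lemma 3, $\hat T$ contains both $H\otimes(1,t_1)$ and $H\otimes(1,t_2)$. Again $\tau=H\otimes\mathbb C^2$, a contradiction.

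*Necessity.* Suppose that the condition fails for $L$, and let $\mathbf S=\mathbf{Measured}(L)$. For (a), let $G_0$ have only the edges $Latent(M)\to M$. For (b), add a hidden binary variable $U$ that is a parent of every member of $\mathbf L$. In both cases let $G$ be $G_0$ with an added edge $X_1\to X_2$ inside $\mathbf S$. Then $G_0$ is almost pure and $G$ is not. In (b) both are regular.

Let $\mathbf S^*=\mathbf S$ in (a), and $\mathbf S^*=\mathbf S\cup\{U\}$ in (b). Under $G_0$, the distribution $P(\mathbf S^*)$ ranges over its one factor model. That model is not overidentified, so its parameterization has full rank somewhere, and it has nonempty interior in the simplex.

The parameterizations of $G$ that put $P(\mathbf S^*)$ in this interior form a nonempty open set. For each of them, choose tables in $G_0$ for $L$ and $\mathbf S^*$ that reproduce $P(\mathbf S^*)$, and keep all the other tables. The remaining measured variables are independent of $\mathbf S$ in (a), and independent of $\mathbf S$ given $U$ in (b). So $P(\mathbf M)$ is unchanged, and in particular it passes the $n\times1$ tests. Q.E.D.
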